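\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Softmax Laplacians: Principal component analysis of\\ arbitrary non-negative signals at the $1/\sqrt e$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a matrix $M$ must be before it can be found efficiently in $Y=M+W$, where $W$ is Wigner noise and the only prior information is that the entries of $M$ are non-negative. For rank-one signals, ordinary PCA needs $\|M\|>1$ and non-negative PCA needs $\|M\|>1/\sqrt2$. Message passing reaches $1/\sqrt e$ when $M$ is a single constant block. We prove that $\|M\|>1/\sqrt e$ suffices for \emph{every} non-negative matrix, of any rank, sparsity or shape, using one algorithm that is not tuned to the signal. If the signal has small row sums on average and is not concentrated on individual rows, then a single nonlinear Laplacian recovers, in operator norm, the entire spectral decomposition of $M$ outside $[-1/\sqrt e,1/\sqrt e]$. The same method finds, exactly and in nearly linear time, any graph on $o(n/\log n)$ vertices with minimum degree $(1+\eps)\sqrt{n/e}$ planted in $\mathcal G(n,1/2)$. The constant $1/\sqrt e$ is optimal for low-degree polynomials. More generally, we determine the low-degree threshold of the Sparse Biased PCA model of Ma and Kunisky for every bounded entry distribution.
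\end{abstract}

\tableofcontents

\section{Introduction}

The structures that one looks for with principal component analysis (PCA) are often non-negative. Dense subgraphs, overlapping communities and submatrices of elevated mean are all examples. Usually little else is known about them in advance: not their number, their sizes, or how their weight is distributed. This paper is about what non-negativity is worth on its own. We therefore take the signal to be a deterministic matrix with no further structure.

\begin{defn}[Non-Negative Signal model]\label{def:model}
Fix $B\ge1$. We observe the symmetric $n\times n$ matrix $Y=M+W$. The \emph{signal} $M$ is deterministic and unknown, with $M_{ij}\ge0$ for all $i,j$. The entries $(W_{ij})_{i\le j}$ are independent and centered, with
\[
\E\exp(nW_{ij}^2/B^2)\le2,\qquad\text{and}\qquad |n\,\E W_{ij}^2-1|\le B\sqrt n\,M_{ij}\ \text{ for } i\ne j.
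\]
\end{defn}

\noindent
The last condition asks for variance $1/n$, but lets the signal change the variance, as it does in graphs. We consider two tasks.
\begin{enumerate}
\item \textbf{Weak recovery:} Find a unit vector $v$ with $v^\top Mv\ge\delta\|M\|$, where $\delta>0$ depends on neither $n$ nor $M$.
\item \textbf{Spectral recovery:} Estimate the large eigenvalues of $M$, and their eigenspaces, with arbitrarily small error.
\end{enumerate}

\begin{example}[Non-Negative PCA]\label{ex:nnpca}
Let $M=\beta xx^\top$ for a unit vector $x\ge0$, and let $\sqrt n\,W$ be drawn from the Gaussian orthogonal ensemble (GOE). Weak recovery means $\langle v,x\rangle^2\ge\delta$. When $x$ is constant on its support, this is the planted submatrix problem.
\end{example}

\begin{example}[Planted Subgraph]\label{ex:graph}
Take the union of $\mathcal G(n,1/2)$ and a fixed graph $H$ on a subset of $[n]$. Let $Y_{ij}$ be $n^{-1/2}$ on edges, $-n^{-1/2}$ on non-edges, and $0$ on the diagonal. Then $\sqrt n\,M$ is the adjacency matrix of $H$.
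\end{example}

\subsection{Summary of contributions}

Ma and Kunisky \cite{MK25} proposed to exploit a bias toward positive entries through the spectrum of a \emph{nonlinear Laplacian} $Y+\mathrm{diag}(\sigma(Y\one))$. They tuned $\sigma$ numerically to sparse rank-one models, and observed that a $\sigma$ tuned to one entry distribution also works well for another. They also asked what is gained by putting richer information on the diagonal.

We show that, with a richer diagonal, one nonlinearity serves all non-negative signals at once, and that the signal need not have low rank. The nonlinearity is the exponential, and its threshold is $\|M\|=1/\sqrt e$. This is the constant that Deshpande and Montanari \cite{DM15} obtained with an algorithm designed for a single clique. Among all non-negative matrices of a given norm, a single constant block is thus a least favorable signal. Table~\ref{tab} compares the thresholds.

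\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Signals & Threshold for $\|M\|$\\
\midrule
Top eigenvector of $Y$ \cite{FP07,BN11} & rank one & $1$\\
Nonlinear Laplacian \cite{MK25} & rank one, sparse, constant entries & $\approx0.755$\\
 & rank one, sparse, half-normal entries & $\approx0.662$\\
Non-negative PCA \cite{MR16} & rank one, non-negative & $1/\sqrt2\approx0.707$\\
Message passing \cite{DM15,HWX18a} & one constant block & $1/\sqrt e\approx0.607$\\
This paper & every non-negative matrix & $1/\sqrt e\approx0.607$\\
\bottomrule
\end{tabular}
\caption{Signal strength sufficient for weak recovery.}\label{tab}
\end{table}

\subsection{Softmax Laplacian spectral algorithms}

Our diagonal is a function of a vector of scores, computed by a few steps of a nonlinear power method. The scores of each group of coordinates are computed from a vector that has never seen that group.

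\begin{defn}[Cavity scores]\label{def:scores}
Fix a depth $\ell$, a number of colors $q\ge2\ell$, and functions $f_1,\dots,f_{\ell-1}:\R\to\R$. Draw a uniformly random coloring $\chi:[n]\to[q]$. For $C\subseteq[q]$ with $|C|\le\ell$, put $U_C=\{i:\chi(i)\notin C\}$ and call $\ell-|C|$ the \emph{level} of $C$. Write $C+c$ for $C\cup\{c\}$.

We define vectors $u^C\in\R^n$, supported on $U_C$ and scaled to have norm $\sqrt n$. At level $0$, $u^C$ is a positive constant on $U_C$. At level $s\ge1$, set
\[
z^C_i=\big(Yu^{C+\chi(i)}\big)_i\quad(i\in U_C),
\]
and, if $s<\ell$, let $u^C$ be a positive multiple of $(f_s(z_i^C))_{i\in U_C}$ (or constant on $U_C$, should that vector vanish). The \emph{cavity scores} are $z=z^\emptyset\in\R^n$.
\end{defn}

\begin{defn}[Cavity and softmax Laplacians]\label{def:L}
Given $K,\theta>0$, the \emph{cavity Laplacian} is
\[
L=Y+\mathrm{diag}(\sigma(z)),\qquad \sigma(t)=\theta\cdot\one\{|t|\ge K\}.
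\]
We call $L$ a \emph{softmax Laplacian} if, for some $R>0$, every $f_s$ equals
\begin{equation}\label{eq:f}
f(t)=\begin{cases}e^{t-1}&\text{if }t\le R,\\ e^{R-1}(1+t-R)&\text{if }t>R.\end{cases}
\end{equation}
\end{defn}

\noindent
Forming $L$ takes $O(2^qn^2)$ operations, which is linear in the size of $Y$ when the parameters are fixed. For $\ell=1$ and large $q$, the scores are essentially the degrees $Y\one$ used in \cite{MK25}.

\subsection{Recovery of arbitrary non-negative signals}

Our first result assumes nothing about $M$ beyond Definition~\ref{def:model} and a lower bound on its norm.

\begin{thm}[Weak recovery]\label{thm:all}
Let $\beta>1/\sqrt e$ and $B\ge1$. There are $\delta>0$, $n_0$ and a randomized algorithm, all depending only on $\beta$ and $B$, with the following property. For every $n\ge n_0$ and every instance of Definition~\ref{def:model} with $\|M\|\ge\beta$, the algorithm returns a unit vector $v$ with
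\[
\Px\big(v^\top Mv\ge\delta\|M\|\big)\ge1-1/n .
\]
It performs $O(n^2)$ operations and computes four leading eigenvectors or singular vectors.
\end{thm}

In Example~\ref{ex:nnpca}, this gives $\langle v,x\rangle^2\ge\delta$ uniformly over all non-negative unit vectors $x$.

Some signals give themselves away through their row sums, through single large entries, or through a few heavy rows. The substance of Theorem~\ref{thm:all} is in the remaining signals, for which much more is true.

\begin{defn}\label{def:hidden}
A sequence of signals $M=M^{(n)}$ is \emph{hidden} if $\|M\one\|=o(\sqrt n)$. It is \emph{diffuse} if there are symmetric matrices $M'$, with $0\le M'\le M$ entrywise, such that
\[
\|M-M'\|\to0\qquad\text{and}\qquad\max_i\sum_j(M'_{ij})^2=o(1/\log n).
\]
\end{defn}

\noindent
A signal of bounded norm with $o(n)$ non-zero rows is hidden. The signal $\beta xx^\top$ is diffuse if $\|x\|_\infty^2=o(1/\log n)$, and a planted graph is diffuse if its maximum degree is $o(n/\log n)$. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every fixed $D$.

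\begin{thm}[Spectral recovery]\label{thm:spec}
Let $B\ge1$ and $\eps>0$. Let $\phi:\R\to\R$ be continuous, compactly supported, and zero on $[-1/\sqrt e,1/\sqrt e]$. There is a softmax Laplacian, with parameters depending only on $B,\eps,\phi$, such that for every hidden and diffuse sequence of signals with $\|M\|\le B$, w.o.p.
\[
\|\phi(L-\theta I)-\phi(M)\|\le\eps .
\]
\end{thm}

In words, the part of $M$ outside $[-1/\sqrt e,1/\sqrt e]$ reappears inside $L$, shifted by $\theta$. The number of eigenvalues involved may grow with $n$ and no spectral gap is needed. Negative eigenvalues and eigenvectors that change sign are included.

\begin{cor}\label{cor:spec}
Let $B\ge1$, $\eps>0$ and $\beta>1/\sqrt e$. For each statement below there is a softmax Laplacian for which it holds w.o.p., for all signals as in Theorem~\ref{thm:spec}.
\begin{enumerate}
\item For every $j$, $\ \big|\max\{\lambda_j(L)-\theta,\,e^{-1/2}\}-\max\{\lambda_j(M),\,e^{-1/2}\}\big|\le\eps$.
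\item If $\|M\|\ge\beta$, a top unit eigenvector $v$ of $L$ has $v^\top Mv\ge\|M\|-\eps$.
\item A fixed function $\widehat M$ of $L$ has $\|\widehat M-M\|\le1/\sqrt e+\eps$.
\end{enumerate}
\end{cor}

\subsection{Examples: Planted Subgraph and Sparse Biased PCA models}

For graphs, a slowly growing depth gives exact recovery, and no bound on $\|M\|$ is needed. Recall that the \emph{$d$-core} of $H$ is its largest subgraph of minimum degree at least $d$.

\begin{thm}[Planted Subgraph]\label{thm:graph}
Let $\beta>1/\sqrt e$. There is a randomized algorithm, depending only on $\beta$ and running in time $n^2(\log n)^{O(1)}$, with the following property. In Example~\ref{ex:graph}, for any graphs $H$ on $o(n/\log n)$ vertices, with probability $1-O(1/n)$ it returns a subset of $V(H)$ that contains every vertex of the $\beta\sqrt n$-core of $H$. In particular, it returns exactly $V(H)$ if $H$ has minimum degree at least $\beta\sqrt n$.
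\end{thm}

Our last result shows that $1/\sqrt e$ cannot be lowered by low-degree polynomials. It concerns the Sparse Biased PCA model of \cite{MK25}, with a deterministic normalization. Let $\eta$ be a probability measure on $\R$ with bounded support, positive mean and second moment $1$. Let $p\to0$ and $np\to\infty$. Draw $y_1,\dots,y_n$ independently from $(1-p)\delta_0+p\eta$, and observe
\begin{equation}\label{eq:sbpca}
Y=\frac{\beta}{np}\,yy^\top+W,\qquad \sqrt n\,W\sim\mathrm{GOE}.
\end{equation}
For independent $\xi,\xi'\sim\eta$, define
\[
\Phi(\gamma)=\E\big[\xi\xi'e^{\gamma\xi\xi'}\big],\qquad\beta_*(\eta)^2=\sup_{\gamma>0}\frac{\gamma}{\Phi(\gamma)}.
\]

\begin{thm}[Sparse Biased PCA]\label{thm:sbpca}
The following hold in the model \eqref{eq:sbpca}.
\begin{enumerate}
\item If $0<\beta<\beta_*(\eta)$, there is $\delta>0$ such that, for large $n$, every polynomial $Q$ in the entries of $Y$ with $1+\deg Q\le\delta np^2$ satisfies
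\[
\E[Q(Y)\,y_1]^2\le(p/\delta)\cdot\E[Q(Y)^2]\,\E[y_1^2].
\]
\item If $\beta>\beta_*(\eta)$ and $\eps>0$, there is a cavity Laplacian with fixed parameters whose top unit eigenvector $v$ has $\langle v,y\rangle^2\ge(1-\eps)\|y\|^2$ with probability tending to $1$.
\item If $\eta$ is supported on $[0,\infty)$, then $\beta_*(\eta)\le1/\sqrt e$. Equality holds exactly when the support of $\eta$ has one non-zero point.
\end{enumerate}
\end{thm}

Take $\eta=\delta_1$ and $p=1/\log n$. Below $1/\sqrt e$, polynomials of degree $o(n/\log^2n)$ then have vanishing correlation with a signal that is non-negative, hidden and diffuse. This case of Part 1 is due to Sohn and Wein \cite{SW25}. It is in this sense, and not unconditionally, that the constant in Theorems~\ref{thm:all} and~\ref{thm:spec} is optimal. The barrier is a computational one: by Proposition~\ref{prop:sub}, exhaustive search over small principal submatrices recovers this signal for every $\beta>0$.

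\subsection{Proof techniques}

Let $G$ be a standard Gaussian. If the noise were fresh at each step, every score would have the form $t_i+G$. For a nonlinearity with $\E f(G)^2=1$, the means would evolve by $t\mapsto MF(t)$, where $F(t)=\E f(t+G)$ acts entrywise. We cannot follow this recursion without knowing $M$. But for $f(t)=e^{t-1}$ we have $\E f(G)^2=1$ and
\begin{equation}\label{eq:idea}
F(t)=e^{t-1/2}\ge\sqrt e\cdot t\qquad\text{for every }t.
\end{equation}
No other nonlinearity does this, by the Cauchy--Schwarz inequality at $t=1$. Since $M$ preserves the entrywise order, \eqref{eq:idea} can be iterated, and the means after $\ell$ steps dominate a fixed multiple of $(\sqrt e\,M)^\ell\one$. So on the coordinates whose scores stay below $K$, the row sums of $M^\ell$ are of order at most $Ke^{-\ell/2}$. Row sums bound the norm of a symmetric non-negative matrix. Hence every eigenvector with $|\lambda|>1/\sqrt e$ lives mostly on the other coordinates. These form a small set, on which $W$ has small norm.

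Three points need care. First, the description of the scores must hold at every coordinate, because $M$ may have many small components. Removing color classes gives exact conditional independence, which makes this possible for non-Gaussian noise too. Second, removing a class may remove the dominant term of a row sum. We trim these terms in advance and show that doing so is negligible in operator norm. Third, a few coordinates with large mean will have small scores by chance. We absorb them with a weighted Schur test.

\subsection{Related work}

\paragraph{Non-negative and cone-constrained PCA}
Cone constraints for PCA were studied in \cite{DMR14}. Montanari and Richard \cite{MR16} showed that maximizing $v^\top Yv$ over non-negative unit vectors has worst-case threshold $1/\sqrt2$, with sparse signals least favorable, and gave a message passing algorithm for this program. To our knowledge, this was the best threshold available for rank-one non-negative signals of unknown entry distribution. The idea of adding a bounded diagonal matrix to $Y$ is from \cite{MK25}.

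\paragraph{Message passing}
The constant $1/\sqrt e$ was found in \cite{DM15} for a planted clique or submatrix of size $\Theta(\sqrt n)$. It was extended to larger and to rectangular blocks in \cite{HWX18a}, and to one random dense community in \cite{HWX18b}. In \cite{DM15} the optimal nonlinearity is identified as an exponential whose rate changes at each step, following the known signal strength. What is new here is to fix the rate and to compare the iteration with powers of an arbitrary signal. The formula for $\beta_*(\eta)$ is the sparse limit of the usual state evolution equations; see \cite{LKZ17}. Definition~\ref{def:scores} draws on color-coding \cite{AYZ95} and on the withholding of vertices in \cite{DGP14,HWX18a}.

\paragraph{Planted subgraphs}
General planted graphs are studied in \cite{YZZ24} for detection and in \cite{Hul26} for recovery. Cliques smaller than $\sqrt{n/e}$ by a constant factor can be found in larger polynomial time \cite{AKS98}, and Kunisky and Mao \cite{KM26} recently improved this tradeoff. Those algorithms use that a clique is fully dense. They do not conflict with Theorem~\ref{thm:sbpca}, whose lower bound concerns supports much larger than $\sqrt n$.

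\paragraph{Power of low-degree polynomials}
For spiked Wigner models, the optimality of approximate message passing among low-degree polynomials is studied in \cite{MW25,Li26,FJSW26}. Our proof of Theorem~\ref{thm:sbpca}(1) uses the dual certificate of Sohn and Wein \cite{SW25}. We add only the degree-dependent weights needed for a general, possibly signed, $\eta$.

\section{Preliminaries}

\subsection{Notation}

\paragraph{Linear algebra}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Inequalities and absolute values of vectors and matrices are entrywise. Functions act entrywise on vectors, and through the spectral theorem on symmetric matrices. The matrix $P_A$ is the projection onto the coordinates in $A\subseteq[n]$.

\paragraph{Probability}
Throughout, $G\sim\mathcal N(0,1)$ and $d_{\mathrm W}$ is the $1$-Wasserstein distance. The dimension $n$ may range over any infinite set of integers. Terms $o(1)$ are bounded by deterministic sequences, uniformly over coordinates and sets of colors. Implicit constants may depend on $B$ and on any fixed parameters.

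\subsection{Probability tools}

We use the Chernoff, Hoeffding and Bernstein inequalities and net arguments as in \cite{Ver18}. We also use the following form of the Berry--Esseen theorem \cite{CGS11}. If $X_j$ are independent and centered with total variance $s^2$, then
\begin{equation}\label{eq:BE}
d_{\mathrm W}\Big(\sum_jX_j,\ sG\Big)=O\Big(s^{-2}\sum_j\E|X_j|^3\Big).
\end{equation}

\begin{prop}[Small submatrices]\label{prop:sub}
There is $B_0$, depending only on $B$, such that for each fixed $\alpha\in(0,1]$, w.o.p.\ every $A\subseteq[n]$ with $|A|\le\alpha n$ has $\|P_AWP_A\|\le B_0\sqrt{\alpha\log(e/\alpha)}$. In particular, w.o.p.\ $\|W\|\le B_0$.
\end{prop}
\begin{proof}
For fixed unit vectors $x,x'$, Hoeffding's inequality gives
\begin{equation}\label{eq:bilinear}
\Px(|x^\top Wx'|>r)\le2\exp(-\Omega(nr^2)).
\end{equation}
Take a union bound over at most $(e/\alpha)^{\alpha n}$ sets $A$, and over a $1/4$-net of size at most $9^{\alpha n}$ for each.
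\end{proof}

\subsection{Matrix tools}

If $0\le X\le X'$ then $\|X\|\le\|X'\|$. If $X\ge0$ is symmetric then $\|X\|=\lambda_1(X)$. If also $X\omega\le\lambda\omega$ for a vector $\omega$ with positive entries, then $\|X\|\le\lambda$; this is the \emph{Schur test}.

\begin{lemma}\label{lem:calc}
Let $\phi$ be continuous and compactly supported, with $\phi(0)=0$. The following hold uniformly over all dimensions, all orthogonal projections $P$, and all symmetric $X,X'$ with norm at most a fixed constant. Write $P^\perp=I-P$.
\begin{enumerate}
\item $\|\phi(X)-\phi(X')\|\to0$ as $\|X-X'\|\to0$.
\item $\|\phi(X-\theta P^\perp)-\phi(PXP)\|\to0$ as $\theta\to\infty$.
\item Suppose $\phi=0$ on $[-\beta_0,\beta_0]$, and let $\Pi$ be the spectral projection of $X$ onto $\{|\lambda|>\beta_0\}$. Then $\|\phi(PXP)-\phi(X)\|\to0$ as $\|P^\perp\Pi\|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows by approximating $\phi$ with a polynomial.

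For Part 2, consider the complex $\psi\in C_0(\R)$ for which $\|\psi(X-\theta P^\perp)-P\psi(PXP)P\|\to0$ uniformly. They form a closed $*$-subalgebra. By the Stone--Weierstrass theorem it suffices to treat $\psi(t)=(t-\mathrm i)^{-1}$. Let $E=PXP^\perp+P^\perp XP$, $S=\psi(X-\theta P^\perp)$ and $S_0=\psi(X-E-\theta P^\perp)$. Then $S_0=P\psi(PXP)P+O(1/\theta)$. Since $PEP=0$, we get $S_0ES_0=O(1/\theta)$. The identity $S=S_0-S_0ES_0+S_0ES_0ES$ now gives the claim. Finally, $P\phi(PXP)P=\phi(PXP)$ because $\phi(0)=0$.

For Part 3, let $X_0=X(I-\Pi)$ and $\widetilde X=X\Pi+(I-\Pi)PX_0P(I-\Pi)$. This matrix is block diagonal and its second block has norm at most $\beta_0$, so $\phi(\widetilde X)=\phi(X)$. With $\kappa=\|P^\perp\Pi\|$, we have $\|PX\Pi P-X\Pi\|\le2\kappa\|X\|$ and $\|\Pi PX_0\|=\|\Pi P^\perp X_0\|\le\kappa\|X\|$. Hence $\|PXP-\widetilde X\|\le4\kappa\|X\|$, and Part 1 applies.
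\end{proof}

\section{General analysis of softmax Laplacians}

\subsection{The softmax inequality}

We first give a version of \eqref{eq:idea} for the function \eqref{eq:f}, which is positive, increasing, convex and Lipschitz.

\begin{lemma}\label{lem:scalar}
For every $0<a<\sqrt e$ there are $R>0$ and $\zeta\in(0,1)$ such that the function \eqref{eq:f} satisfies $\E f(G)^2\le1$ and
\[
\E f(t+G)\ge a(t+2\zeta)\qquad\text{for all }t\ge0.
\]
\end{lemma}
\begin{proof}
The first claim holds because $0<f(t)\le e^{t-1}$. Choose $\zeta$ with $e^{1/2-2\zeta}>a$, and put $t_0=1-2\zeta$. The function $F(t)=\E f(t+G)$ is convex, and $F\ge F'$ because $f\ge f'$. Therefore
\[
F(t)\ge F(t_0)+F'(t_0)(t-t_0)\ge F'(t_0)(t+2\zeta).
\]
As $R\to\infty$, $F'(t_0)\to\E e^{t_0+G-1}=e^{1/2-2\zeta}>a$.
\end{proof}

\subsection{Analysis of the noise in the scores}\label{sec:noise}

In this subsection $M$ may have entries of either sign. We use the sub-Gaussian bound on $W$ and the assumption
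\begin{equation}\label{eq:Delta}
\Delta:=\max_i\frac1n\sum_{j\ne i}|n\,\E W_{ij}^2-1|\to0 .
\end{equation}
For hidden signals \eqref{eq:Delta} holds, because $\Delta\le B\|M\one\|/\sqrt n$.

We always take $q\le\log n$. Then w.o.p.\ each color class $V_c=\chi^{-1}(c)$ has $(1+o(1))n/q$ elements, and we condition on such a coloring. Split the scores as
\[
z_i^C=t_i^C+g_i^C,\qquad t_i^C=(Mu^{C+\chi(i)})_i,\qquad g_i^C=(Wu^{C+\chi(i)})_i .
\]
Let $\mathcal F_C$ be generated by the $W_{ij}$ with $i,j\in U_C$. By induction on the level, $u^C$ is $\mathcal F_C$-measurable.

Fix $c\notin C$ and condition on $\mathcal F_{C+c}$. For $i\in V_c$, the numbers $t_i^C$ are then fixed. The variables $g_i^C$ involve disjoint sets of entries, none of which has been conditioned on. So they are independent and centered, and they are sub-Gaussian with parameter $O(1)$ because $\|u^{C+c}\|=\sqrt n$.

Write $\E_j$ for expectation given $\mathcal F_{C+\chi(j)}$, where $C$ is the superscript of the variable being averaged. Apply Hoeffding's inequality to each color class. For deterministic weights $b\in\R^n$ and an $O(1)$-Lipschitz function $\psi$, this gives
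\begin{equation}\label{eq:conc}
\Px\bigg(\Big|\sum_{j\in U_C}b_j\big(\psi(z_j^C)-\E_j\psi(z_j^C)\big)\Big|>qr\bigg)\le2q\exp\big(-\Omega(r^2/\|b\|^2)\big).
\end{equation}
The same bound holds with $g_j^C$ in place of $z_j^C$.

Call a vector $u$ of norm $\sqrt n$ \emph{$(\Lambda,\delta)$-flat} if $u=u'+u''$ with $\sum_j(u_j')^4\le\Lambda n$ and $\|u''\|\le\delta\sqrt n$.

\begin{lemma}\label{lem:flat}
Let $u$ be deterministic and $(\Lambda,\delta)$-flat, with $\Lambda$ fixed and $\delta\to0$.
\begin{enumerate}
\item If $u_i=0$, then $d_{\mathrm W}((Wu)_i,G)=O(\delta+\sqrt\Delta+n^{-1/2})$.
\item If $\|M\|=O(1)$ and $\||M|\one\|=o(\sqrt n)$, then $\|Mu\|=o(\sqrt n)$, uniformly over such $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1 we may assume $u_i'=u_i''=0$. The standard deviation of $(Wu'')_i$ is $O(\delta)$. The summands in \eqref{eq:Delta} are bounded. So, by the Cauchy--Schwarz inequality, the variance of $(Wu')_i$ is $\|u'\|^2/n+O(\sqrt\Delta)=1+O(\delta+\sqrt\Delta)$. Also $\sum_j\E|W_{ij}u_j'|^3=O(n^{-1/2})$. Now apply \eqref{eq:BE}.

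For Part 2, split $u'$ into its entries of size at most $r$ and the rest. This gives
\[
\|Mu\|\le r\,\||M|\one\|+\|M\|\big(\sqrt\Lambda/r+\delta\big)\sqrt n,
\]
and we let $r\to\infty$ slowly.
\end{proof}

\begin{prop}\label{prop:noise}
Assume \eqref{eq:Delta}. Suppose that, uniformly in $s$, the $f_s$ are $O(1)$-Lipschitz, with $|f_s(0)|=O(1)$ and $\E f_s(G)^2=\Omega(1)$. Suppose also that one of the following holds.
\begin{itemize}
\item[(A)] $\ell$ and $q$ are fixed, $\|M\|=O(1)$, and $\||M|\one\|=o(\sqrt n)$.
\item[(B)] $M$ has $k$ non-zero rows, and $k\max_s\|f_s\|_\infty^2=o(n)$.
\end{itemize}
Then w.o.p.\ the following hold for all sets $C$ at levels $s\ge1$.
\begin{enumerate}
\item For each $i\in U_C$, the law of $g_i^C$ given $\mathcal F_{C+\chi(i)}$ is within $o(1)$ of $\mathcal N(0,1)$ in $d_{\mathrm W}$.
\item If $s<\ell$, then $\frac1n\|f_s(z^C)\|^2=(1-|C|/q)\,\E f_s(G)^2+o(1)$.
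\item Under (A), $\|z\|^2=(1+o(1))n$.
\end{enumerate}
\end{prop}
\begin{proof}
We prove the claims by induction on the level, together with the statement that $u^C$ is $(\Lambda,o(1))$-flat for a fixed $\Lambda$. There are at most $2^q\le n$ sets $C$, so union bounds over them are harmless. At level $0$ the entries of $u^C$ are at most $2$.

Let $C$ have level $s\ge1$, and suppose that all the $u^{C+c}$ are flat. Claim 1 is then Lemma~\ref{lem:flat}(1). Let $\psi(t)$ be one of $f_s(t)^2$, $f_s(t)^4$ and $t^2$. The variables $\psi(g_i^C)$, $i\in V_c$, are conditionally independent, with bounded moments of every order. By Rosenthal's inequality, their average is w.o.p.\ within $n^{-1/4}$ of its conditional mean. That mean is $\E\psi(G)+o(1)$, by Claim 1 and the sub-Gaussian tails. Thus
\begin{equation}\label{eq:lln}
\frac1n\sum_{i\in U_C}\psi(g_i^C)=(1-|C|/q)\,\E\psi(G)+o(1).
\end{equation}

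Next, $\|f_s(z^C)-f_s(g^C)\|=o(\sqrt n)$. Under (A) this holds because $\|t^C\|^2\le\sum_{c\notin C}\|Mu^{C+c}\|^2=o(n)$ by Lemma~\ref{lem:flat}(2), which with \eqref{eq:lln} also gives Claim 3. Under (B) the norm is at most $2\sqrt k\,\|f_s\|_\infty$. Claim 2 follows.

Since $|C|\le q/2$, the factor $\nu=\sqrt n/\|f_s(z^C)\|$ is bounded. Taking $u'=\nu f_s(g^C)$ and using \eqref{eq:lln} shows that $u^C$ is $(\Lambda,o(1))$-flat, where $\Lambda$ depends only on the assumed bounds for the $f_s$. Under (B), both flatness parameters can be taken the same at every level. So the errors do not accumulate when $\ell$ grows.
\end{proof}

\subsection{Analysis of the signal in the scores}\label{sec:signal}

In this subsection and the next, $M\ge0$ is hidden and diffuse, with $\|M\|\le B$. Fix $0<a<\sqrt e$, and take $f$ and $\zeta$ from Lemma~\ref{lem:scalar}. Fix $\ell$ and set $q=4\ell^2$. Proposition~\ref{prop:noise}(A) applies. Since $f>0$, all $u^C$ and $t^C$ are non-negative.

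Let $M'$ be as in Definition~\ref{def:hidden}, and let $\rho$ be the largest norm of a row of $M'$. Choose integers $m\le n$ with $m/\log n\to\infty$ and $m\rho^2\to0$. Define deterministic vectors by
\[
w^{(0)}=\one,\qquad w^{(s+1)}=N_sw^{(s)}.
\]
Here $N_s$ is obtained from $M'$ by setting to zero, in each row $i$, the $m$ entries for which $M'_{ij}w_j^{(s)}$ is largest.

\begin{lemma}[Trimming]\label{lem:trim}
\leavevmode
\begin{enumerate}
\item W.o.p.\ over the coloring, $\sum_{j\in V_c}M'_{ij}w_j^{(s)}\ge(1-o(1))\,w_i^{(s+1)}/q$ for all $i$, $c$ and $s<\ell$.
\item There is a deterministic symmetric matrix $N\ge0$ with $\|M^\ell-N\|\to0$ and $N\one\le w^{(\ell)}$, whose rows have norm $O(\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$ and $s$, and let $\tau$ be the $m$th largest of the numbers $M'_{ij}w^{(s)}_j$. If $\tau=0$ then $w_i^{(s+1)}=0$ and there is nothing to prove. Otherwise the numbers $b_j=\min\{1,M'_{ij}w_j^{(s)}/\tau\}$ lie in $[0,1]$ and have sum $m+w_i^{(s+1)}/\tau$. Since $m/\log n\to\infty$, Chernoff's inequality shows that w.o.p.\ each class receives a fraction at least $(1-o(1))/q$ of this sum. Multiplying by $\tau$ gives Part 1.

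The matrix $E=M'-N_s$ has at most $m$ non-zero entries in each row. Its columns have norm at most $\rho$, since $M'$ is symmetric. By the Cauchy--Schwarz inequality,
\[
\|Ex\|^2\le m\sum_{i,j}E_{ij}^2x_j^2\le m\rho^2\|x\|^2 .
\]
Hence $\widetilde N=N_{\ell-1}\cdots N_0$ satisfies $\widetilde N\one=w^{(\ell)}$, and $\widetilde E=(M')^\ell-\widetilde N$ is non-negative with $\|\widetilde E\|\to0$. Let $N$ be the entrywise minimum of $\widetilde N$ and $\widetilde N^\top$. Then $0\le(M')^\ell-N\le\widetilde E+\widetilde E^\top$, so $\|M^\ell-N\|\to0$. The rows of $N$ are dominated by those of $(M')^\ell$, which have norm at most $\rho B^{\ell-1}$.
\end{proof}

\begin{prop}\label{prop:signal}
W.o.p., the vector $t=t^\emptyset$ satisfies $t_i+1\ge\frac14a^\ell w_i^{(\ell)}$ for every $i\in[n]$.
\end{prop}
\begin{proof}
Condition on a coloring satisfying Lemma~\ref{lem:trim}(1). Let $b=1-\frac1{2\ell}$, so that $b<1-\ell/q$. We show by induction that w.o.p.
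\begin{equation}\label{eq:induct}
t_i^C+\zeta\ge a^{s-1}b^s\,w_i^{(s)}\qquad\text{for all $C$ at level $s\ge1$ and all }i\in U_C .
\end{equation}
This suffices, since $b^\ell\ge1/2$ and $a<2$.

Let $C$ have level $s+1$, let $i\in U_C$, and put $C'=C+\chi(i)$. Summing Lemma~\ref{lem:trim}(1) over $c\notin C'$ gives
\begin{equation}\label{eq:colors}
\sum_{j\in U_{C'}}M'_{ij}w_j^{(s)}\ge\big(1-\ell/q-o(1)\big)\,w_i^{(s+1)} .
\end{equation}
If $s=0$, then $u^{C'}\ge1$ on $U_{C'}$, and \eqref{eq:induct} at level $1$ follows.

Now let $s\ge1$. By Proposition~\ref{prop:noise}(2) and $\E f(G)^2\le1$, we have $u^{C'}\ge(1-o(1))f(z^{C'})$ on $U_{C'}$. By Proposition~\ref{prop:noise}(1), Lemma~\ref{lem:scalar} and the induction hypothesis,
\[
\E_jf(z_j^{C'})\ge a(t_j^{C'}+2\zeta)-o(1)\ge a(t_j^{C'}+\zeta)\ge(ab)^sw_j^{(s)} .
\]
Apply \eqref{eq:conc} with weights $M'_{ij}$, whose squared norm is $o(1/\log n)$. Since $M\ge M'$, w.o.p.
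\[
t_i^C\ge(1-o(1))\sum_{j\in U_{C'}}M'_{ij}f(z_j^{C'})\ge(1-o(1))(ab)^s\sum_{j\in U_{C'}}M'_{ij}w_j^{(s)}-o(1).
\]
With \eqref{eq:colors}, this gives \eqref{eq:induct} at level $s+1$.
\end{proof}

\subsection{Localization of the signal}

\begin{prop}\label{prop:local}
Let $A=\{i:|z_i|\ge K\}$. In the setting of Section~\ref{sec:signal}, for each fixed $K>0$, w.o.p.
\[
|A|\le\frac{2n}{K^2}\qquad\text{and}\qquad\|P_{A^c}M^\ell P_{A^c}\|\le4(K+2)\,a^{-\ell}+o(1).
\]
\end{prop}
\begin{proof}
The first bound follows from Proposition~\ref{prop:noise}(3). For the second, write $g=g^\emptyset$ and $\omega_i=t_i+1\ge1$. If $j\notin A$, then $\omega_j\le K+1+|g_j|$. By Proposition~\ref{prop:noise}(1), $\E_j|g_j|\le1$. Let $N$ be as in Lemma~\ref{lem:trim}(2). By \eqref{eq:conc} with weights $N_{ij}$, and then Proposition~\ref{prop:signal}, w.o.p.\ for every $i$,
\[
\sum_{j\notin A}N_{ij}\omega_j\le\sum_jN_{ij}(K+1+|g_j|)\le(K+2)\,w_i^{(\ell)}+o(1)\le\big(4(K+2)a^{-\ell}+o(1)\big)\,\omega_i .
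\]
The Schur test bounds $\|P_{A^c}NP_{A^c}\|$, and $\|M^\ell-N\|\to0$.
\end{proof}

The bound on $|A|$ does not depend on $\ell$. We may therefore choose $K$ first and the depth afterwards.

\subsection{Spectral recovery: Proof of Theorem~\ref{thm:spec} and Corollary~\ref{cor:spec}}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
After changing $\phi$ by at most $\eps/4$ in the supremum norm, we may assume that it vanishes on $[-\beta_0,\beta_0]$ for some $\beta_0>1/\sqrt e$, and prove the bound $\eps/2$. Fix $a$ with $1/\beta_0<a<\sqrt e$; this determines $R$. Let $P=P_A$, so that $L-\theta I=Y-\theta P^\perp$. W.o.p.\ $\|Y\|\le B+B_0$. We make three errors each at most $\eps/6$.

First, by Lemma~\ref{lem:calc}(2), $\|\phi(L-\theta I)-\phi(PYP)\|\le\eps/6$ for $\theta$ large.

Second, by Propositions~\ref{prop:local} and~\ref{prop:sub}, $\|PWP\|$ is w.o.p.\ as small as we wish for $K$ large, whatever the fixed depth is. By Lemma~\ref{lem:calc}(1), we can fix $K$ so that $\|\phi(PYP)-\phi(PMP)\|\le\eps/6$.

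Third, let $\Pi$ be the spectral projection of $M$ onto $\{|\lambda|>\beta_0\}$. For even $\ell$, the matrix $\beta_0^{-\ell}M^\ell-\Pi$ is positive semidefinite. So Proposition~\ref{prop:local} gives
\[
\|P^\perp\Pi\|^2=\|P^\perp\Pi P^\perp\|\le4(K+2)(a\beta_0)^{-\ell}+o(1).
\]
Since $a\beta_0>1$, Lemma~\ref{lem:calc}(3) gives $\|\phi(PMP)-\phi(M)\|\le\eps/6$ for $\ell$ large. All these choices depend only on $B,\eps,\phi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spec}]
W.o.p.\ all eigenvalues of $M$ and of $L-\theta I$ are at most $B+B_0$. Take $\phi(t)=(t-e^{-1/2})_+$ for $t\le B+B_0$. This is non-decreasing on both spectra, so Part 1 follows from Theorem~\ref{thm:spec} and Weyl's inequality.

For Part 2, put $\lambda=\|M\|$ and use the same $\phi$ with accuracy $\eps'$. Then $v^\top\phi(M)v\ge\phi(\lambda)-2\eps'$. For $|t|\le\lambda$ we have
\[
\lambda-t\le\frac{2\beta}{\beta-e^{-1/2}}\big(\phi(\lambda)-\phi(t)\big).
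\]
Hence $\lambda-v^\top Mv\le4\beta\eps'/(\beta-e^{-1/2})$, and we take $\eps'$ small.

For Part 3, take $\phi(t)=\mathrm{sign}(t)(|t|-e^{-1/2})_+$ on $[-B,B]$, and $\widehat M=\phi(L-\theta I)$.
\end{proof}

\subsection{Arbitrary signals: Proof of Theorem~\ref{thm:all}}

Let $Y^{\mathrm{big}}$ keep the entries of $Y$ that are at least $n^{-1/4}$, with zeros elsewhere. Let $\widehat J=\{i:(Y\one)_i\ge n^{1/8}\}$. The algorithm forms seven unit vectors, choosing arbitrarily any that is undefined:
\begin{itemize}
\item $v_1$, a top eigenvector of $Y$;
\item $v_2=\one/\sqrt n$ and $v_3=Yv_2/\|Yv_2\|$;
\item $v_4$, a top eigenvector of $Y^{\mathrm{big}}$;
\item $v_5$, which maximizes $\|Yx\|$ over unit vectors $x$ supported on $\widehat J$, and $v_6=Yv_5/\|Yv_5\|$;
\item $v_7$, a top eigenvector of the softmax Laplacian from Corollary~\ref{cor:spec}(2), with accuracy $\beta/2$ and with $B$ replaced by $\max\{B,5B_0\}$.
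\end{itemize}
It returns the unit vector $v$ proportional to $|v_1|+\dots+|v_7|$. There is no need to decide which candidate is good, because $M\ge0$ gives
\begin{equation}\label{eq:merge}
v^\top Mv\ge\frac1{49}\max_{j,j'}\,|v_j|^\top M|v_{j'}| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Suppose the theorem fails for this algorithm. Then there are instances of dimensions $n_1<n_2<\cdots$, with $\|M\|\ge\beta$, such that the $r$th has $\Px(v^\top Mv<\|M\|/r)>1/n_r$. Let $M^{\mathrm{big}}$ keep the entries of $M$ that are at least $2n^{-1/4}$, and let $J=\{i:(M\one)_i\ge2n^{1/8}\}$. Pass to a subsequence along which
\[
\|M\|,\qquad\|Mv_2\|,\qquad\|M^{\mathrm{big}}\|,\qquad\|MP_J\|
\]
all converge in $[0,\infty]$. We reach a contradiction by showing that w.o.p.\ the right side of \eqref{eq:merge} is $\Omega(\|M\|)$. In each case we assume that the earlier cases do not apply.

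\medskip
\emph{Case 1: $\lim\|M\|>4B_0$.} Then $v_1^\top Mv_1\ge\|M\|-2\|W\|\ge\|M\|/2$. In the remaining cases we may assume $\|M\|\le5B_0$ and $\|Y\|\le6B_0$.

\medskip
\emph{Case 2: $\lim\|Mv_2\|>0$.} By \eqref{eq:bilinear}, $\langle Yv_2,Mv_2\rangle=\|Mv_2\|^2+o(1)$. So $v_3^\top Mv_2=\Omega(1)$. In the remaining cases $M$ is hidden, and \eqref{eq:Delta} holds.

\medskip
\emph{Case 3: $\lim\|M^{\mathrm{big}}\|>0$.} W.o.p.\ $\max_{i,j}|W_{ij}|\le n^{-1/4}/2$, and then $\frac12M^{\mathrm{big}}\le Y^{\mathrm{big}}\le2M$. So $|v_4|^\top M|v_4|\ge\frac12\|Y^{\mathrm{big}}\|\ge\frac14\|M^{\mathrm{big}}\|$.

\medskip
\emph{Case 4: $\lim\|MP_J\|>0$.} The deterministic set $J^+=\{i:(M\one)_i\ge n^{1/8}/2\}$ has size $O(n^{3/4})$, and w.o.p.\ $J\subseteq\widehat J\subseteq J^+$. We claim that w.o.p., uniformly over unit vectors $x$ supported on $J^+$,
\begin{equation}\label{eq:rip}
\langle Wx,Mx\rangle=o(1)\qquad\text{and}\qquad\|Wx\|^2=1+o(1).
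\end{equation}
The first follows from \eqref{eq:bilinear} and a $1/4$-net of size $e^{o(n)}$. For the second, $\|P_{J^+}Wx\|=o(1)$ by Proposition~\ref{prop:sub}. The sum $\sum_{i\notin J^+}(Wx)_i^2$ has independent sub-exponential terms of scale $1/n$, and has mean $1+o(1)$ by \eqref{eq:Delta}. Bernstein's inequality and the same net prove the claim.

By \eqref{eq:rip}, $\|Yx\|^2=1+\|Mx\|^2+o(1)$ for all such $x$. Hence $\|Mv_5\|^2\ge\|MP_J\|^2-o(1)$. Also $\langle Yv_5,Mv_5\rangle=\|Mv_5\|^2+o(1)$. So $v_6^\top Mv_5=\Omega(1)$.

\medskip
\emph{Case 5: none of the above.} Let $M'=P_{J^c}(M-M^{\mathrm{big}})P_{J^c}$. Then $0\le M'\le M$, and
\[
\|M-M'\|\le\|M^{\mathrm{big}}\|+2\|MP_J\|\to0,\qquad\sum_j(M'_{ij})^2\le2n^{-1/4}\cdot2n^{1/8}=4n^{-1/8}.
\]
Thus $M$ is hidden and diffuse. Corollary~\ref{cor:spec}(2) gives $v_7^\top Mv_7\ge\|M\|/2$.
\end{proof}

\section{Specific models}

\subsection{Planted Subgraph model: Proof of Theorem~\ref{thm:graph}}

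Choose $a<\sqrt e$ and $b<1$ with $r:=ab\beta>1$, and take $f$ and $\zeta$ from Lemma~\ref{lem:scalar}. Let $K=2\sqrt{\log n}$. Let $\ell$ be the least positive integer with $b\beta r^{\ell-1}\ge2K+\zeta$, and let $q=\lceil2\ell/(1-b)\rceil$. The algorithm computes the cavity scores with every $f_s$ equal to
\[
\bar f(t)=f(\min\{t,3K\}),
\]
and returns $\{i:z_i\ge K\}$. Since $q=O(\log\log n)$, its running time is $n^2(\log n)^{O(1)}$.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Here $\Delta\le|V(H)|/n$ and $\|\bar f\|_\infty^2=O(\log n)$, so Proposition~\ref{prop:noise}(B) applies. Let $S$ be the vertex set of the core. For each $i\in S$, fix a set $S_i\subseteq S$ of $\lceil\beta\sqrt n\rceil$ neighbors of $i$ in $H$. W.o.p.\ each color class contains a fraction $(1+o(1))/q$ of each $S_i$. Then
\[
|S_i\cap U_C|\ge\Big(\frac{1+b}2-o(1)\Big)\beta\sqrt n\qquad\text{whenever }|C|\le\ell .
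\]
We show by induction that w.o.p.
\begin{equation}\label{eq:core}
t_i^C+\zeta\ge h_s:=\min\{b\beta r^{s-1},\,2K+\zeta\}\qquad\text{for all $C$ at level $s\ge1$ and }i\in S\cap U_C .
\end{equation}
For $s=1$ this holds because the vectors at level $0$ are at least $1$ on their supports.

Assume \eqref{eq:core} at level $s$. Let $C$ have level $s+1$, let $i\in S\cap U_C$, and put $C'=C+\chi(i)$. For $t\le2K$ we have $\E\bar f(t+G)=\E f(t+G)-o(1)$. By monotonicity of $\bar f$, Proposition~\ref{prop:noise}(1) and Lemma~\ref{lem:scalar}, every $j\in S\cap U_{C'}$ has
\[
\E_j\bar f(z_j^{C'})\ge a\big(\min\{t_j^{C'},2K\}+\zeta\big)\ge ah_s .
\]
Apply \eqref{eq:conc} with weights $n^{-1/2}\one\{j\in S_i\}$, whose squared norm is $O(n^{-1/2})$. With Proposition~\ref{prop:noise}(2), w.o.p.
\[
t_i^C\ge\frac{1-o(1)}{\sqrt n}\sum_{j\in S_i\cap U_{C'}}\bar f(z_j^{C'})\ge rh_s-o(1)\ge h_{s+1}-\zeta .
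\]
This proves \eqref{eq:core}.

At level $\ell$ we obtain $t_i\ge2K$ for $i\in S$, while $t_i=0$ for $i\notin V(H)$. Conditionally, each $g_i$ is a weighted sum of random signs with variance at most $1$. So $\max_i|g_i|<K$ except with probability at most $2ne^{-K^2/2}=2/n$. On this event the output contains $S$ and lies in $V(H)$.
\end{proof}

\subsection{Sparse Biased PCA model: Proof of Theorem~\ref{thm:sbpca}}

Write $m_d=\E\xi^d$, so that $\Phi(\gamma)=\sum_{d\ge0}m_{d+1}^2\gamma^d/d!$.

\paragraph{Claim 1: Limitation of low-degree polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:sbpca} (1)]
After rescaling, we observe $X_{ij}+Z_{ij}$ for $i\le j$, where the $Z_{ij}$ are independent standard Gaussians,
\[
X_{ij}=\lambda y_iy_j\ \ (i<j),\qquad X_{ii}=\lambda y_i^2/\sqrt2,\qquad\lambda=\frac{\beta}{p\sqrt n}.
\]
Let $Q$ have degree $D$, and put $\bar Q(X)=\E_ZQ(X+Z)$. The Hermite expansion in $Z$ gives
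\begin{equation}\label{eq:parseval}
\E Q^2=\sum_\alpha\frac{\E[(\partial_\alpha\bar Q(X))^2]}{\alpha!}.
\end{equation}

View a multi-index $\alpha$ as a multigraph with loops. Its vertex set $V(\alpha)$ consists of vertex $1$ and the endpoints of its edges. Let $\mathcal C$ be the set of connected $\alpha$ with at most $D$ edges, including $\alpha=0$. Let $\mathcal E_\alpha$ be the event that $y_i=0$ for all $i\in V(\alpha)$. We claim that
\begin{equation}\label{eq:dual}
\E[y_1Q]=\sum_{\alpha\in\mathcal C}\frac{\E[y_1X^\alpha]}{\alpha!}\,\E[\partial_\alpha\bar Q(X)\mid\mathcal E_\alpha].
\end{equation}
The left side is $\E[y_1\bar Q(X)]$, so it is enough to check this for a monomial $\bar Q=X^\nu$. The term $\alpha$ vanishes unless $\alpha\le\nu$ and no edge of $\nu-\alpha$ meets $V(\alpha)$. This means that $\alpha$ is the component of $\nu$ containing vertex $1$. That term equals $\E[y_1X^\alpha]\,\E[X^{\nu-\alpha}]=\E[y_1X^\nu]$, which proves \eqref{eq:dual}.

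Since $\Px(\mathcal E_\alpha)\ge(1-p)^{|V(\alpha)|}$, the Cauchy--Schwarz inequality and \eqref{eq:parseval} give $\E[y_1Q]^2\le\Sigma\cdot\E Q^2$, where
\[
\Sigma=\sum_{\alpha\in\mathcal C}\frac{\lambda^{2|\alpha|}}{\alpha!}\prod_{i\in V(\alpha)}\frac{p^2m_{d_i}^2}{1-p}.
\]
Here $d_i\ge1$ is the degree of $i$ in $\alpha$, increased by one if $i=1$.

Let $\eta$ be supported on $[-b,b]$, and let $\kappa>0$ be small. Replace $m_d^2$ by the larger weight $\omega_d=m_d^2+\kappa b^{2d}$. These weights satisfy $\omega_{d+1}\le\Lambda\omega_d$, with $\Lambda=(1+\kappa)b^2/\kappa$. Each $\alpha\in\mathcal C$ with $v$ vertices is a spanning tree plus a multigraph $\alpha'$ on the same vertices, and $\alpha!\ge\alpha'!$. Each edge of $\alpha'$ contributes a factor at most $\Lambda^2\lambda^2$. Summing over $\alpha'$ therefore multiplies the weight of the tree by at most
\[
\exp(\Lambda^2\lambda^2v^2)\le e^{\kappa v},\qquad\text{provided that }\ D+1\le\frac{\kappa\,np^2}{\Lambda^2\beta^2}.
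\]
There are at most $n^{v-1}/(v-1)!$ choices of the vertex set, and $\lambda^2np^2=\beta^2$. With $x=\beta^2e^\kappa/(1-p)$, we obtain
\[
\Sigma\le\frac{p^2}{\beta^2}\,\mathcal T(x),\qquad\mathcal T(x)=\sum_{v\ge1}\frac{x^v}{v!}\sum_{\text{rooted trees on }[v]}\ \prod_{i=1}^v\omega_{1+\#\{\text{children of }i\}} .
\]

Decompose a tree at its root. The part $\mathcal T_s$ of this sum coming from trees of height less than $s$ satisfies $\mathcal T_0=0$ and $\mathcal T_{s+1}=x\,\widetilde\Phi(\mathcal T_s)$, where
\[
\widetilde\Phi(\gamma)=\sum_{d\ge0}\omega_{d+1}\frac{\gamma^d}{d!}=\Phi(\gamma)+\kappa b^2e^{b^2\gamma}.
\]
Since $\beta<\beta_*(\eta)$, there is $\bar\gamma>0$ with $\beta^2\Phi(\bar\gamma)<\bar\gamma$. For $\kappa$ small and $n$ large, also $x\widetilde\Phi(\bar\gamma)\le\bar\gamma$. By induction $\mathcal T_s\le\bar\gamma$ for all $s$, so $\Sigma\le p^2\bar\gamma/\beta^2$. As $\E y_1^2=p$, the claim follows.
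\end{proof}

\paragraph{Claim 2: Recovery above the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sbpca} (2)]
Let $\gamma_0=0$ and $\gamma_{s+1}=\beta^2\Phi(\gamma_s)$. Then $\gamma_1>0$ and $\gamma_{s+1}\ge(\beta/\beta_*)^2\gamma_s$, so $\gamma_s\to\infty$. Define
\[
\hat f_s(t)=\E\big[\xi\exp(\sqrt{\gamma_s}\,\xi t-\gamma_s\xi^2/2)\big].
\]
A Gaussian integration gives
\begin{equation}\label{eq:opt}
\E\hat f_s(G)^2=\E\big[\xi\hat f_s(\sqrt{\gamma_s}\,\xi+G)\big]=\Phi(\gamma_s).
\end{equation}
Compute the cavity scores with the Lipschitz functions $f_s(t)=\hat f_s(\max\{-R,\min\{t,R\}\})$. Note that $f_0$ is a positive constant, in agreement with level $0$. Set $\mu_0=0$ and
\[
\mu_{s+1}=\beta\sqrt{1-\frac{\ell-s}q}\cdot\frac{\E[\xi f_s(\mu_s\xi+G)]}{(\E f_s(G)^2)^{1/2}} .
\]

Condition on $y$. With probability tending to $1$, the signal $M=\beta yy^\top/(np)$ has $\|M\|\le2\beta$ and $\||M|\one\|=O(\sqrt{np})$, so Proposition~\ref{prop:noise}(A) applies. We claim that $\beta\langle y,u^C\rangle/(np)\to\mu_{s+1}$ in probability for every $C$ at level $s<\ell$. At level $0$ this is the law of large numbers. If it holds at level $s-1$, then at level $s$ we have $\max_j|t_j^C-\mu_sy_j|\to0$ in probability. Use \eqref{eq:conc} with weights $y_j/(np)$, then Proposition~\ref{prop:noise}(1), then the law of large numbers for $y$. This gives, in probability,
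\[
\frac1{np}\sum_{j\in U_C}y_jf_s(z_j^C)\to(1-|C|/q)\,\E[\xi f_s(\mu_s\xi+G)].
\]
Proposition~\ref{prop:noise}(2) supplies the normalization and proves the claim.

Let $A=\{i:|z_i|\ge K\}$. Repeat the argument at level $\ell$, with weights $y_j^2/(np)$ and a Lipschitz majorant of the indicator of $[-K,K]$. With probability tending to $1$,
\[
\frac{\|P_{A^c}y\|^2}{np}\le\E\big[\xi^2\,\one\{|\mu_\ell\xi+G|\le K+1\}\big]+o(1).
\]
For fixed $\ell$, \eqref{eq:opt} and dominated convergence give $\mu_\ell\to\sqrt{\gamma_\ell}$ as $R,q\to\infty$.

Now choose $K$ large, so that $\|P_AWP_A\|$ is small by Propositions~\ref{prop:noise}(3) and~\ref{prop:sub}. Then choose $\ell$, and then $R$ and $q$, so that the last display is small. Thus $\|P_AYP_A-M\|$ is as small as we wish. Take $\phi(t)=t_+$ for $t\le2\beta+B_0$, so that $\phi(M)=M$. By Lemma~\ref{lem:calc}(1) and (2), $\|\phi(L-\theta I)-M\|$ is as small as we wish for $\theta$ large. A top eigenvector $v$ of $L$ therefore has $v^\top Mv\ge(1-\eps)\|M\|$, which is the claim.
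\end{proof}

\paragraph{Claim 3: Least favorable distributions}

\begin{proof}[Proof of Theorem~\ref{thm:sbpca} (3)]
For $t\ge0$ we have $te^{\gamma t}\ge e\gamma t^2$, with equality exactly when $t\in\{0,1/\gamma\}$. Taking $t=\xi\xi'$ gives $\Phi(\gamma)\ge e\gamma$. The supremum defining $\beta_*$ is attained, because $\Phi(0)>0$ and $\Phi(\gamma)\ge\gamma^3/6$. So $\beta_*^2=1/e$ exactly when, for some $\gamma$, $\xi\xi'\in\{0,1/\gamma\}$ almost surely. This means that the support of $\eta$ has one non-zero point.
\end{proof}

\section{Generalizations and future directions}

\subsection{Quantitative and instance-wise guarantees}

The constant $\delta$ in Theorem~\ref{thm:all} comes from a compactness argument, and we have not determined its best value as a function of $\beta$. The factor $2^q$ in the running time is large near the threshold. We expect that approximate message passing with the nonlinearity \eqref{eq:f} has the same guarantees without this factor, but we have not proved it. We also do not know whether diffuseness can be dropped from Theorem~\ref{thm:spec} by modifying the algorithm.

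The constant $1/\sqrt e$ is a worst-case value, and Theorem~\ref{thm:sbpca} shows that particular signals can be easier. For general $M$, the formal analogue of the recursion for $\gamma_s$ is $\Gamma\mapsto M\exp(\Gamma)M$, with the exponential taken entrywise. It is natural to ask whether its divergence gives the exact threshold for each signal whose entries are $o(n^{-1/2})$.

\subsection{Other directional prior information}

Our argument combines an order that the signal preserves with a nonlinearity whose Gaussian average dominates a linear map in that order. Both notions make sense for other cones. For the cone of positive semidefinite matrices, a formal calculation replaces the Hermite kernel $e^\gamma$ by the Chebyshev kernel $1/(1-\gamma)$. The inequality $e^\gamma\ge e\gamma$ then becomes $1/(1-\gamma)\ge4\gamma$. This heuristic suggests a threshold of $1/2$ for that cone, which we leave as an open problem.

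\end{document}
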